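# Goodness-of-fit tests for exponential power distributions of arbitrary shape: limit laws and accuracy of the chi-square approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data that are more peaked and heavier tailed than a Laplace sample are often modelled by an exponential power distribution with shape $\lambda<1$. The score tests of Desgagné, Lafaye de Micheaux and Ouimet, built from $\lambda$-th power skewness and kurtosis, were justified only for $\lambda\ge1$ and without an error bound. We obtain their limit laws for every $\lambda>0$, under the null hypothesis and under local alternatives, and we bound the error of the $\chi^2_2$ approximation. The error is $O(1/n)$ for all $\lambda\ge1$, including the Laplace and Gaussian cases. For $\lambda<1$, $\lambda\neq1/2$, it is $O(n^{-r+\gamma})$ for every $\gamma>0$, where $r=|2\lambda-1|/(2-|2\lambda-1|)$. At $\lambda=1/2$ the variance of the skewness changes form, and the Kolmogorov distance is asymptotic to $1/(3e\log n)$.

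## 1. Introduction

The exponential power distribution $\mathrm{EPD}_\lambda(\mu,\sigma)$ describes symmetric data with a wide range of tail weights. It is Gaussian for $\lambda=2$ and Laplace for $\lambda=1$. Smaller shapes give a cusp at the centre and heavier tails, and are of interest in economics and finance (Bottazzi and Secchi, 2011). A test of fit for this family should cover all shapes, and its nominal level should be reliable.

Desgagné, Lafaye de Micheaux and Ouimet (2023), hereafter DLO, derived Rao's score test of the EPD inside the asymmetric power family of Komunjer (2007). Their main result, Theorem 3.3, gives a $\chi_2^2$ limit for $\lambda\ge1$. They left open the case $\lambda<1$, where the likelihood is multimodal, and they assessed the accuracy of the approximation by simulation. Desgagné, Genest and Ouimet (2024) placed the result in a general theory of $U$-statistics and added a method-of-moments version. Desgagné and Ouimet (2025) applied that theory to trigonometric tests. The theory assumes a root-$n$ asymptotically linear estimator and a kernel with dominated derivatives. It does not cover the present statistics when $\lambda<1$, and it gives no rates.

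This paper strengthens the theorem of DLO in three respects. First, we remove the restriction on $\lambda$. Their normalization remains correct for $\lambda>1/2$, whereas for $\lambda\le1/2$ estimating the location has no first-order effect. Second, we prove a polynomial error bound for every $\lambda\ne1/2$, of order $1/n$ when $\lambda\ge1$. This order is classical for smooth statistics (Chandra and Ghosh, 1979), but it is not automatic here. For instance, the expansion of the median of a Laplace sample has a term of order $n^{-1/2}$ despite its symmetry (see Christoph et al., 2019). Third, we find the exact leading error at $\lambda=1/2$.

The first-order behaviour of the location estimator is classical. See Daniels (1961) for $\lambda>1/2$, Prakasa Rao (1968) for the rate $n^{-1/(2\lambda+1)}$ when $\lambda<1/2$, and Ibragimov and Has'minskii (1981) and Dachian et al. (2018) for singular models in general. Zhu and Zinde-Walsh (2009) treat estimation in asymmetric versions of the family. Our proofs borrow the Rice-type formula for M-estimators (Skovgaard, 1990; Almudevar et al., 2000) and the transformation of Edgeworth expansions (Bhattacharya and Ghosh, 1978). We also recover a minimizer by differentiating a minimum, an idea used for random processes by Pimentel (2014).

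Section 2 contains the definitions, Section 3 the results and Section 4 the conclusion. The proofs are in Appendix A.

## 2. Background and preliminaries

### 2.1. The distributions and the hypotheses

Fix $\lambda>0$ and write $y=(x-\mu)/\sigma$. For $\theta_1\in(0,1)$ and $\theta_2>0$, the $\mathrm{APD}_\lambda(\theta_1,\theta_2,\mu,\sigma)$ density is
$$
\frac{(d_\theta/\lambda)^{1/\theta_2}}{\sigma\Gamma(1+1/\theta_2)}\exp\Big(-\frac{d_\theta|y|^{\theta_2}}{\lambda A_\theta(y)}\Big),\qquad d_\theta=\frac{2\theta_1^{\theta_2}(1-\theta_1)^{\theta_2}}{\theta_1^{\theta_2}+(1-\theta_1)^{\theta_2}},
$$
where $A_\theta(y)$ equals $\theta_1^{\theta_2}$ for $y<0$ and $(1-\theta_1)^{\theta_2}$ otherwise. The choice $(\theta_1,\theta_2)=(1/2,\lambda)$ gives the $\mathrm{EPD}_\lambda(\mu,\sigma)$, with density proportional to $e^{-|y|^\lambda/\lambda}$.

The observations $X_1,\dots,X_n$ are i.i.d. The null hypothesis $H_0$ is that they follow an $\mathrm{EPD}_\lambda(\mu,\sigma)$ with $\mu,\sigma$ unknown. Under the local alternatives $H_{1,n}(\delta_1,\delta_2)$ they follow the APD with
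$$(\theta_1,\theta_2)=(1/2,\lambda)+n^{-1/2}(\delta_1,\delta_2)+o(n^{-1/2}).$$

### 2.2. Estimators, skewness and kurtosis

The maximum likelihood estimator $\hat\mu$ is a global minimizer of $t\mapsto\sum_i|X_i-t|^\lambda$, taken to be the usual median when $\lambda=1$. The scale estimator is given by $\hat\sigma^\lambda=n^{-1}\sum_i|X_i-\hat\mu|^\lambda$. Multimodality causes no ambiguity in these definitions.

**Proposition 2.1.** *If $0<\lambda<1$, $n\ge3$ and the observations have a density, then $\hat\mu$ is almost surely unique and is one of the observations.*

**Definition 2.2 (DLO).** With $Y_i=(X_i-\hat\mu)/\hat\sigma$ and $0\log0=0$, the $\lambda$-th power skewness, kurtosis and net kurtosis are
$$
S_\lambda=\frac1n\sum_i|Y_i|^\lambda\operatorname{sign}Y_i,\qquad K_\lambda=\frac1n\sum_i|Y_i|^\lambda\log|Y_i|,\qquad K^{\rm net}_\lambda=\max\big(0,K_\lambda-\tfrac\lambda2S_\lambda^2\big).
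$$

**Notation.** We write $\psi$ and $\psi_1$ for the digamma and trigamma functions, and $\Phi_2$ for the standard Gaussian measure on $\mathbb R^2$.

## 3. Goodness-of-fit tests for the $\mathrm{EPD}_\lambda(\mu,\sigma)$ with $\lambda>0$

### 3.1. The statistics and their null distributions

**Definition 3.1.** Let
$$
E_K=\frac{\psi(1+1/\lambda)+\log\lambda}{\lambda},\qquad V_K=\frac{(1+1/\lambda)\psi_1(1+1/\lambda)-1}{\lambda},
$$
$$
V_S=\begin{cases}1+\lambda-\dfrac{\lambda^2}{\Gamma(2-1/\lambda)\Gamma(1/\lambda)},&\lambda>1/2,\\[2mm] 1+\lambda,&0<\lambda\le1/2.\end{cases}
$$
The directional and omnibus statistics are
$$
Z_n=\sqrt n\,\Big(\frac{S_\lambda}{\sqrt{V_S}},\ \frac{K_\lambda-E_K}{\sqrt{V_K}}\Big),\qquad T_n=|Z_n|^2 .
$$
In the *net version*, $K_\lambda-E_K$ is replaced by $4E_K^{3/4}\{(K_\lambda^{\rm net})^{1/4}-E_K^{1/4}\}$.

For $\lambda\ge1$ these are the starred statistics of DLO. Put
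$$\Delta_n=\sup_A|\mathbb P(Z_n\in A)-\Phi_2(A)|,$$
where $A$ ranges over the convex Borel sets with $A=-A$. Discs and strips belong to this class. Thus $\Delta_n$ bounds the size error of the omnibus test and of both two-sided directional tests, at all levels.

**Theorem 3.2.** *Let $\lambda>0$ and consider either version of $Z_n$. Under $H_0$,*
$$Z_n\xrightarrow{\mathcal D}\mathcal N_2(0,\mathrm{Id}),\qquad T_n\xrightarrow{\mathcal D}\chi_2^2 .$$
*Moreover:*

**(a)** *If $\lambda\ge1$, then $\Delta_n=O(n^{-1})$.*

**(b)** *If $0<\lambda<1$ and $\lambda\ne1/2$, then $\Delta_n=O(n^{-r+\gamma})$ for every $\gamma>0$, where*
$$r=\frac{2\lambda-1}{3-2\lambda}\quad(\lambda>1/2),\qquad r=\frac{1-2\lambda}{1+2\lambda}\quad(\lambda<1/2).$$

**(c)** *If $\lambda=1/2$, the law of $Z_n$ differs from $\mathcal N_2\big(0,\operatorname{diag}(1-\frac{2}{3\log n},1)\big)$ by $o(1/\log n)$, uniformly over convex Borel sets. In particular, uniformly in $x\ge0$,*
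$$\mathbb P(T_n>x)=e^{-x/2}\Big(1-\frac{x}{6\log n}\Big)+o\Big(\frac1{\log n}\Big),$$
*and the Kolmogorov distance from $T_n$ to $\chi_2^2$ is asymptotic to $1/(3e\log n)$.*

**Remark 3.3.** At $\lambda=1/2$ the omnibus test is therefore conservative for large $n$. Replacing $V_S=3/2$ by $3/2-1/\log n$ removes the leading error.

### 3.2. Asymptotic distribution under local alternatives

**Theorem 3.4.** *For every $\lambda>0$ and either version of $Z_n$, under $H_{1,n}(\delta_1,\delta_2)$,*
$$
Z_n\xrightarrow{\mathcal D}\mathcal N_2\Big(\big(-2\delta_1\sqrt{V_S},\,-\delta_2\sqrt{V_K}/\lambda\big),\mathrm{Id}\Big).
$$
*Hence $T_n$ converges to a $\chi_2^2$ law with noncentrality $4\delta_1^2V_S+\delta_2^2V_K/\lambda^2$.*

The case $\lambda\ge1$ is Theorem 3.10 of DLO.

**Remark 3.5.** If $\lambda\le1/2$ and $\delta_2=0$, the proof shows that the log-likelihood ratio is an affine function of $\sqrt nS_\lambda$, up to $o_{\mathbb P}(1)$. The one-sided skewness test then attains the asymptotic power of the Neyman–Pearson test with $\mu$ and $\sigma$ known.

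## 4. Conclusion

The skewness and kurtosis tests are valid for every exponential power distribution, with an error bound in each case. The error is polynomially small except at $\lambda=1/2$, where it is exactly of order $1/\log n$. We have not proved that the exponents in (a) and (b) are optimal. The bounds concern the statistics of Definition 3.1, without the regression adjustments that DLO fit by simulation.

## Appendix A. Proofs

### A.1. Conventions and preliminary lemmas

By invariance, take $\mu=0$ and $\sigma=1$. We work under $H_0$, and $X$ has the null density $g$. Put
$$
\rho(x)=|x|^\lambda/\lambda,\qquad v(x)=\big(|x|^\lambda\operatorname{sign}x,\ |x|^\lambda\log|x|,\ |x|^\lambda\big),\qquad m=\mathbb Ev(X)=(0,E_K,1),
$$
$$
L(t)=\sum_i\rho(X_i-t),\qquad W(t)=n^{-1/2}\sum_i\{v(X_i-t)-m\}.
$$
Jensen's inequality gives $E_K>0$. With $e_1=(1,0,0)$, define
$$
a=\lambda\mathbb E|X|^{\lambda-1}=\mathbb E|X|^{2\lambda-1},\qquad I=\mathbb E|X|^{2\lambda-2},\qquad \Sigma=\operatorname{Cov}v(X)-\frac{a^2}Ie_1e_1^\top .
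$$
For $\lambda\le1/2$ we have $I=\infty$ and read $1/I=0$.

The variable $\rho(X)$ is Gamma$(1/\lambda,1)$. Its moments give $\Sigma_{11}=V_S$. They also show that
$$\tilde v:=v_2-(E_K+1/\lambda)v_3=\rho\,\{\log\rho-\psi(1+1/\lambda)-1\}$$
has variance $V_K$ and is uncorrelated with $v_3$. By parity $\Sigma$ is block diagonal, and by the strict Cauchy–Schwarz inequality it is positive definite. Finally,
$$
(S_\lambda,K_\lambda)=\Big(\frac{y_1}{y_3},\ \frac{y_2}{y_3}-\frac{\log y_3}\lambda\Big)\quad\text{at }y=m+n^{-1/2}W(\hat\mu).\tag{1}
$$
So, for both versions, when $W=W(\hat\mu)$ is $o(\sqrt n)$,
$$
Z_n=\Big(\frac{W_1}{\sqrt{V_S}},\ \frac{W_2-(E_K+1/\lambda)W_3}{\sqrt{V_K}}\Big)+O\big(|W|^2/\sqrt n\big).\tag{2}
$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^{\gamma'}B$ w.o.p. for every $\gamma'>0$. Such events can be inserted in or removed from the expectation of any variable with polynomially bounded second moment, and we do so without comment. Throughout, $\gamma>0$ is a sufficiently small constant. Implied constants may depend on $\lambda$ and $\gamma$, but $C$ in $n^{C\gamma}$ does not depend on $\gamma$.

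If $\|f_t(X)\|_2\lesssim\alpha$ and $\|f_t\|_\infty\lesssim\sqrt n\,\alpha$, Bernstein's inequality gives
$$
\sup_t\Big|\sum_i\{f_t(X_i)-\mathbb Ef_t(X)\}\Big|\prec\sqrt n\,\alpha .\tag{3}
$$
In every application, $f_t$ is Hölder in $t$ with a polynomially bounded constant, so the supremum reduces to a grid of polynomial size.

**Lemma A.1.** *For $0<\lambda<1$, $\ \mathbb P\big(\min_{i\ne j}|L(X_i)-L(X_j)|\le n^{-26}\big)=O(n^{-10})$.*

*Proof of Lemma A.1 and Proposition 2.1.* The function $L$ is strictly concave between consecutive observations and strictly monotone on each side of their range. Its minimizers are therefore observations. Next,
$$L(X_1)-L(X_2)=\sum_{i\ge3}f(X_i),\qquad f(x)=\rho(x-X_1)-\rho(x-X_2).$$
The function $f$ is strictly monotone on each of three intervals. Conditioning on all variables except $X_3$ shows that ties have probability zero.

Outside an event of probability $O(n^{-12})$, we have $|X_1-X_2|\ge n^{-12}$ and $|X_1|,|X_2|,|X_3|\le n$. Then $|f'|\ge cn^{-14}$ on $[-n,n]$. The same conditioning gives $\mathbb P(|L(X_1)-L(X_2)|\le n^{-26})=O(n^{-12})$. Sum over pairs. ∎

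**Lemma A.2.** *Let $0<\lambda<1$, $H=\min(\lambda+1/2,1)$ and $\bar L(t)=\mathbb E\{\rho(X-t)-\rho(X)\}$.*

*(i) For $d,w\in[1/n,1]$, uniformly over $|t|,|t'|\le w$ with $|t-t'|\le d$,*
$$W(t)-W(t')+a\sqrt n\,(t-t')e_1\prec d^H+\sqrt n\,d\,w^{2H-1}.$$

*(ii) $\bar L(t)\ge c|t|^{2H}$ for $|t|\le1$. If $\lambda=1/2$, then $\bar L(t)\sim t^2\log(1/|t|)$ as $t\to0$.*

*(iii) $\hat\mu\prec n^{-1/(2H)}$.*

*Proof.* (i) Let $f=v(\cdot-t)-v(\cdot-t')$. Splitting at distance $2d$ from $t$ gives $\|f\|_\infty\lesssim d^\lambda\log n$ and $\|f(X)\|_2\lesssim d^H\log^2n$. By (3), the centred increment of $W$ is $O_\prec(d^H)$. For the mean, $\mathbb Ev'(X)=ae_1$, and splitting at $|y|=2w$ gives
$$\Big|\frac{d}{dt}\mathbb Ev(X-t)+ae_1\Big|\le\int|v'(y)|\,|g(y+t)-g(y)|\,dy\lesssim w^{2H-1}\log^2n .$$

(ii) Since $\bar L$ is even and $|\rho(x-t)-\rho(x)|\le\rho(t)$,
$$2\bar L(t)=\int\{g(x)-g(x-t)\}\{\rho(x-t)-\rho(x)\}\,dx=e^{O(|t|^\lambda)}\,\mathbb E\{\rho(X-t)-\rho(X)\}^2 .$$
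Restricting the expectation to $[2|t|,3|t|]$ or to $[2,3]$ gives the lower bound. For $\lambda=1/2$ we have $g(0)=1$ and $\rho'(x)^2=1/|x|$, so the expectation is $2t^2\log(1/|t|)+O(t^2)$.

(iii) W.o.p., $|\hat\mu|\le\max_i|X_i|\le n^{1/4}$. On this range, $L(t)-L(0)-n\bar L(t)\prec n^{3/4}$ by (3). Since $g$ is symmetric and unimodal, $\bar L$ increases with $|t|$, so $|\hat\mu|\le1$ w.o.p. Now use the centred bound from (i) for dyadic $d$. When $|\hat\mu|\ge1/n$, the inequality $L(\hat\mu)\le L(0)$ gives $n|\hat\mu|^{2H}\prec\sqrt n|\hat\mu|^H$. ∎

**Lemma A.3.** *Let $\mathcal J$ be $[1,2]$ or $[-2,-1]\cup[1,2]$. Let $f:\mathbb R\to\mathbb R^d$ be $C^1$ on $\mathcal J$, with $f_1',\dots,f_d'$ linearly independent there. If a finite measure $\nu$ has density at least $c_0$ on $\mathcal J$, then*
$$\Big|\int e^{i\alpha\cdot f}d\nu\Big|\le\nu(\mathbb R)-c\,c_0\min(1,|\alpha|^2),$$
*where $c>0$ depends only on $f|_{\mathcal J}$.*

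*Proof.* It suffices to treat the uniform law on $\mathcal J$. Choose interior points $x_1,\dots,x_d$ such that the vectors $f'(x_j)$ are independent. By the inverse function theorem, the $d$-fold convolution of the law of $f$ has an absolutely continuous component. By the Riemann–Lebesgue lemma, the modulus of the characteristic function is then bounded away from $1$ outside any neighbourhood of $0$. Near $0$, use that the covariance is nonsingular. ∎

### A.2. Proof of Theorem 3.2

The theorem rests on two propositions, proved in Sections A.3–A.8. Put
$$\varepsilon=n^{-1/2}\quad(\lambda\ge1),\qquad \varepsilon=n^{-r/2+\gamma}\quad(\lambda<1,\ \lambda\neq1/2).$$

**Proposition A.4.** *Let $\lambda\ne1/2$. There is an odd real polynomial $p_n$, of degree at most three and with coefficients $O(\varepsilon)$, such that*
$$
\mathbb Ee^{i\xi\cdot W(\hat\mu)}=e^{-\xi^\top\Sigma\xi/2}\{1+p_n(i\xi)\}+R_n(\xi)+O(n^{-10}),\qquad|\xi|\le n^2 .\tag{4}
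$$
*If $\lambda<1$, then $\|R_n\|_{L^2}\lesssim\varepsilon^2n^{C\gamma}$. If $\lambda\ge1$, then $R_n$ and its derivatives of order at most two have $L^2$ norm $O(\varepsilon^2)$.*

**Proposition A.5.** *Let $\lambda=1/2$. On an extended probability space there is a vector $W'$ with $\mathbb P(|W(\hat\mu)-W'|>n^{-c})=O(n^{-c})$ for some $c>0$, whose law is within $o(1/\log n)$ of $\mathcal N_3(0,\Sigma-e_1e_1^\top/\log n)$ in total variation.*

Suppose first that $\lambda\ne1/2$. Let $\beta_n=n^{-1}$ for $\lambda\ge1$, and $\beta_n=\varepsilon^2n^{C\gamma}$ otherwise. Take an independent vector $U$ with a Schwartz density whose characteristic function is supported in the unit ball. Put $W'=W(\hat\mu)+n^{-2}U$.

We recover the density of $W'$ by Fourier inversion of (4), and measure errors in $L^1(\{|x|\le n^\gamma\})$. The last term of (4) contributes $O(n^{-4+3\gamma})$. The term $R_n$ contributes $O(\beta_n)$ by the Plancherel theorem and the Cauchy–Schwarz inequality. For $\lambda\ge1$ we use here the weight $1+|x|^2$, whose reciprocal lies in $L^2(\mathbb R^3)$, so no factor $n^{C\gamma}$ is lost. The smoothing changes the main term by $O(n^{-2})$.

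The main term is the transform of $\phi_\Sigma(1+\tilde p_n)$, where $\phi_\Sigma$ is the Gaussian density and $\tilde p_n$ is an odd cubic with coefficients $O(\varepsilon)$. It gives the ball mass $1+O(n^{-10})$. Hence $\mathbb P(|W'|>n^\gamma)=O(\beta_n)$, and
$$
\big\|\mathcal L(W')-\phi_\Sigma(1+\tilde p_n)\,dx\big\|_{TV}=O(\beta_n).\tag{5}
$$
Together with (2), this proves convergence in distribution.

By (1), as long as $|W(\hat\mu)|\le2n^\gamma$, the vector $Z_n$ consists of the first two coordinates of $\Theta_n(W(\hat\mu))$, where
$$\Theta_n(x)=\sqrt n\{\Psi(m+x/\sqrt n)-\Psi(m)\}.$$
Here $\Psi$ is a fixed smooth local diffeomorphism with third coordinate $y_3$. This holds for the net version too, because $E_K>0$.

On $|y|\le cn^\gamma$, the inverse $\Theta_n^{-1}(y)$ is a linear map, plus $n^{-1/2}$ times a homogeneous quadratic map, plus $O(|y|^3/n)$. Its Jacobian is a constant, plus $n^{-1/2}$ times a linear form, plus $O(|y|^2/n)$. On this ball the signed density in (5) is therefore transformed into
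$$\phi_{\Sigma'}(y)\big\{1+(\text{an odd polynomial})+O(\varepsilon^2(1+|y|)^C)\big\},$$
and the remaining mass is negligible. By (2), the upper left $2\times 2$ block of $\Sigma'$ is the identity. If $A=-A$, the odd term integrates to zero over the intersection of the ball with $A\times\mathbb R$.

Finally, replacing $W'$ by $W(\hat\mu)$ moves $\Theta_n$ by $O(1/n)$, outside an event of probability $O(\beta_n)$. The inner and outer parallel sets of $A$ are symmetric and convex. The $\eta$-neighbourhood of the boundary of a convex set has Gaussian measure $O(\eta)$, uniformly in the set. Thus $\Delta_n=O(\beta_n)$. This proves (a), and also (b) since $\gamma$ is arbitrarily small.

For $\lambda=1/2$, the first assertion of (c) follows from Proposition A.5, (2), the same boundary estimate and $V_S=3/2$. For independent standard normals $N_1,N_2$, polar coordinates give
$$\mathbb P\{(1-d)N_1^2+N_2^2>x\}=e^{-x/2}(1-xd/4)+O(d^2)$$
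uniformly in $x$. Take $d=2/(3\log n)$ and note that $\max_xxe^{-x/2}=2/e$. ∎

### A.3. Proof of Proposition A.4 for $\lambda=1$

Write $n=2k+1$ or $2k+2$, and condition on $X_{(k+1)}$ and $X_{(n-k)}$. Let $d$ be half their difference and put $R=1+n(d+\hat\mu^2)$. The binomial tail bounds for central order statistics and their spacing show that every moment of $R$ is $O(1)$. We may therefore assume $R\le n^\gamma$.

Conditionally, the absolute residuals of the $k$ upper and the $k$ lower observations are two independent i.i.d. samples. Their densities are proportional to $e^{-|y\pm\hat\mu|}\mathbf 1\{y>d\}$. Up to a constant factor, this function equals $e^{-y}$ for $y>\max(d,|\hat\mu|)$, and $e^{-y}(1+O(|\hat\mu|))$ for $d<y\le|\hat\mu|$. Each density is thus within $O(R/n)$ of $e^{-y}$ in $L^1$ with any polynomial weight.

Let $Y$ be standard exponential. The means of the two vectors $(\pm Y,Y\log Y,Y)$ average to $m$, and their covariance matrices average to $\Sigma$. The central residuals add a constant of size $O(n^{-1/2})$ to $W(\hat\mu)$. So $W(\hat\mu)$ has conditional mean $O(R/\sqrt n)$, covariance $\Sigma+O(R/n)$ and third cumulants $O(n^{-1/2})$. For $|\xi|\le2n^\gamma$, its conditional characteristic function is
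$$e^{-\xi^\top\Sigma\xi/2}\big\{1+p(i\xi)+O(R^2(1+|\xi|)^6/n)\big\},$$
where $p$ is an odd cubic with coefficients $O(R/\sqrt n)$. The summands have bounded moments of all orders, so the Taylor remainder obeys the same bound after two differentiations in $\xi$.

Now apply Lemma A.3 to $(y,y\log y)$ in each sample. The two frequencies are $(\xi_3\pm\xi_1,\xi_2)/\sqrt n$, so the conditional characteristic function is at most $e^{-c\min(n,|\xi|^2)}$ in modulus. This is negligible for $|\xi|\ge n^\gamma$. Take expectations, and multiply the remainder by a smooth cutoff equal to $1$ for $|\xi|\le n^\gamma$ and $0$ for $|\xi|\ge 2n^\gamma$. This gives (4). ∎

### A.4. A smoothed estimator, and proof of Proposition A.4 for $\lambda>1$

In this section $\lambda>1/2$, $\lambda\ne1$ and $w=n^{-1/2+\gamma}$.

If $\lambda>1$, put $\rho_*=\rho$. If $\lambda<1$, put
$$h=n^{-1/(3-2\lambda)+\gamma},\qquad\rho_*(x)=h^\lambda\rho_1(x/h).$$
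Here $\rho_1$ is a fixed smooth even function, equal to $\rho$ outside $[-1,1]$, with $\int(\rho_1-\rho)=0$. In this case
$$
\varepsilon=\sqrt n\,h,\qquad h\le h^{2\lambda-1}\le\varepsilon^2,\qquad h^{\lambda-1}\le h^{2\lambda-2}\le\sqrt n\,\varepsilon .\tag{6}
$$
In both cases let
$$q=\rho_*',\qquad L_*(t)=\sum_i\rho_*(X_i-t),\qquad Q(t)=n^{-1/2}\sum_iq(X_i-t),$$
and let $\tilde\mu$ minimize $L_*$ over $[-w,w]$. For $\lambda<1$ we have $|q^{(j)}(y)|\lesssim(|y|+h)^{\lambda-1-j}$.

Let $\mathbf V=(q,v)$, and let $\kappa_j(t)$ be the $j$-th cumulant tensor of $\mathbf V(X-t)$. Let $\Lambda$ be the covariance matrix of $(\rho',v)(X)$. Its first row is $(I,a,0,0)$.

**Lemma A.6.** *Let $|t|\le w$, $\tau=\sqrt n\,t$ and $\bar\tau=1+|\tau|$. Then:*

*(i) $\sqrt n\{\kappa_1(t)-\kappa_1(0)\}=-\tau(I,a,0,0)+O(\varepsilon\bar\tau^2)$, and $\mathbb Eq'(X-t)=I+O(\varepsilon\bar\tau)$.*

*(ii) $\kappa_2(t)=\Lambda+B(\tau)+O(\varepsilon^2\bar\tau^2)$, where $B$ is odd and $B(\tau)=O(\varepsilon\bar\tau)$.*

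*(iii) $n^{-1/2}\kappa_3(0)=O(\varepsilon)$, and $n^{-1/2}\{\kappa_3(t)-\kappa_3(0)\}=O(\varepsilon^2\bar\tau)$.*

*(iv) At the argument $X-t$, $\ \mathbb E|q'||\mathbf V|\lesssim\sqrt n\,\varepsilon$ and $\mathbb E\big[(|\mathbf V|^4+|q'||\mathbf V|^2)e^{|q|/\sqrt n}\big]\lesssim n\varepsilon^2$.*

*Proof.* Let $s=\min(1,2\lambda-1)$, so that $|t|^s\le\varepsilon\bar\tau$. Let $A(y)=|y|^{\lambda-1}+(1+|y|)^C$, which dominates $|\mathbf V|$ up to a constant. Then
$$
\int A\,|g'(\cdot+t)-g'|+\int A^2|g(\cdot+t)-g|\lesssim|t|^s,\qquad\int A^2|g(\cdot+t)+g(\cdot-t)-2g|\lesssim|t|^{2s}.\tag{7}
$$
To see this, split at $|y|=2|t|$. On the inner part use $|g(y+t)-g(y)|\lesssim|t|^\lambda$ and $|g'(y)|\lesssim|y|^{\lambda-1}$. On the outer part use Taylor's formula, with $|g^{(j)}(y)|\lesssim|y|^{\lambda-j}$ near $0$ for $j=1,2$. When $\lambda<1$, the last integral is $O(|t|^{3\lambda-1})$, and $3\lambda-1\ge2s$.

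We have $\kappa_1'(t)=\int\mathbf V(y)g'(y+t)\,dy$, and its first coordinate is $-\mathbb Eq'(X-t)$. For $\lambda<1$, replacing $q$ by $\rho'$ changes $\kappa_1'(0)$ and $\kappa_2(0)$ by $O(h^{2\lambda-1})=O(\varepsilon^2)$. Thus (7) gives (i) and (ii), with $B$ the odd part of $\kappa_2$.

By (6), $|\mathbf V(y)|\lesssim\sqrt n\,\varepsilon(1+|y|)^C$. Bounding one factor of each third moment in this way and using (7) gives (iii). For (iv), use the same pointwise bound with $\mathbb E|\mathbf V|^2\lesssim1$ and $\mathbb E|q'||\mathbf V|\lesssim h^{2\lambda-2}$. The last bound is replaced by $O(1)$ when $\lambda>1$. These estimates are unaffected by polynomial weights or by $e^{|q|/\sqrt n}$. ∎

**Lemma A.7.** *Expansion (4) holds with $\tilde\mu$ in place of $\hat\mu$. Its left side is then $O(n^{-10})$ for $n^\gamma\le|\xi|\le n^2$. Also $\tilde\mu\prec n^{-1/2}$.*

*Proof. Step 1: a Rice formula.* If $\lambda<1$, Lemma A.6(i) and (3) with $\alpha=h^{\lambda-3/2}$ give, w.o.p.,
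$$\sup_{|t|\le w}|L_*''(t)/n-I|=o(1).\tag{8}$$
If $\lambda>1$, then $\rho''\ge0$, and the observations in $[1,2]$ alone give $L_*''\ge cn$ w.o.p. In both cases $Q$ is absolutely continuous, $Q'\le-c\sqrt n$ on $[-w,w]$ w.o.p., and $Q(0)\prec1$. So w.o.p. $Q(-w)\ge1$, $Q(w)\le-1$, and $\tilde\mu$ is the unique zero of $Q$ in this interval. Moreover $\tilde\mu\prec n^{-1/2}$.

Let $\mathsf k$ be the $\mathcal N(0,n^{-2M})$ density. W.o.p. $W$ is Hölder with a polynomial constant. For $M$ large, the substitution $x=Q(t)$ therefore gives
$$\mathbb Ee^{i\xi\cdot W(\tilde\mu)}=\mathbb E\int_{-w}^we^{i\xi\cdot W(t)}\,\mathsf k(Q(t))\,(-Q'(t))\,dt+O(n^{-10}).$$
Insert the representation
$$\mathsf k(x)=\frac1{2\pi}\int e^{zx+z^2n^{-2M}/2}\,d\eta,\qquad z=\operatorname{sign}t+i\eta .$$
The real part of $z$ will produce decay in $\tau$. With $\zeta=(z,i\xi)$, put
$$\varphi=\mathbb Ee^{\zeta\cdot\mathbf V(X-t)/\sqrt n},\qquad J=\mathbb E\big[q'(X-t)e^{\zeta\cdot\mathbf V(X-t)/\sqrt n}\big].$$
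By independence,
$$
\mathbb Ee^{i\xi\cdot W(\tilde\mu)}=\frac1{2\pi}\int_{|\tau|\le n^\gamma}\int_{\mathbb R}J\,\varphi^{n-1}e^{-i\sqrt n\,\xi\cdot m}\,e^{z^2n^{-2M}/2}\,d\eta\,d\tau+O(n^{-10}).\tag{9}
$$

*Step 2: large frequencies.* On $[-2,-1]\cup[1,2]$ we have $\mathbf V=(\rho',v)$. Its components have linearly independent derivatives because $\lambda\ne1$. Lemma A.3, applied to the law of $X-t$ weighted by $e^{\pm q/\sqrt n}$, gives
$$|\varphi|\le1+Cn^{\gamma-1}-c\min\{1,(\eta^2+|\xi|^2)/n\}.$$
Both $J$ and the integral of the Gaussian factor are polynomially bounded. So the region $\max(|\eta|,|\xi|)\ge n^\gamma$ contributes $O(n^{-10})$ to (9).

*Step 3: expansion.* Let $|\eta|\le n^\gamma$ and $|\xi|\le2n^\gamma$. Expand $\log\varphi$ to third order in $\zeta$ and $J$ to first order. Lemma A.6(iv) controls the remainders. By Lemma A.6(i)–(iii), the integrand of (9) equals
$$
I\,e^{-\tau(Iz+ia\xi_1)+\zeta^\top\Lambda\zeta/2}\Big\{1+\sum_{j=0}^3P_j(\tau,\zeta)+O\big(\varepsilon^2(\bar\tau+|\zeta|)^C\big)\Big\}.\tag{10}
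$$
Here $P_j$ is homogeneous of degree $j$ in $\zeta$, with real coefficients $O(\varepsilon\bar\tau^2)$. The term $P_2=\zeta^\top B(\tau)\zeta/2$ is odd in $\tau$, and $P_3$ does not depend on $\tau$.

The factor before the braces has modulus at most $Ce^{-I|\tau|-c(\eta^2+|\xi|^2)}$. So the remainder integrates to $O(\varepsilon^2e^{-c|\xi|^2})$, and in the other terms we may extend the $\eta$-integral to $\mathbb R$. If $\lambda>1$, then $\log\varphi$ and $J$ are functions of $\zeta/\sqrt n$ with bounded derivatives of every order, uniformly in $t$. The same remainder bound then holds after two differentiations in $\xi$.

*Step 4: cancellation.* Put $z'=z+ia\xi_1/I$. The factor before the braces in (10) becomes
$$Ie^{-I\tau z'+Iz'^2/2}\,e^{-\xi^\top\Sigma\xi/2}.$$
If $\phi$ is the $\mathcal N(0,1/I)$ density, then along any vertical line
$$\frac I{2\pi}\int z'^je^{-I\tau z'+Iz'^2/2}\,d\eta=(-I)^{-j}\phi^{(j)}(\tau).$$

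Rewrite the $P_j$ in the variables $(z',i\xi)$. Terms of degree two in $\xi$ arise in two ways. Those from $P_2$ have an odd coefficient in $\tau$ and are multiplied by $\phi(\tau)$. Those from $P_3$ have a constant coefficient and are multiplied by $\phi'(\tau)$. Both integrate to zero over $|\tau|\le n^\gamma$.

What remains is $e^{-\xi^\top\Sigma\xi/2}\{1+c_n+p_n(i\xi)\}$, with $p_n$ as required. Setting $\xi=0$ shows that $c_n=O(\varepsilon^2)$. Absorb this term in $R_n$ and cut off as in Section A.3. ∎

For $\lambda>1$, convexity gives $\tilde\mu=\hat\mu$ w.o.p. This proves Proposition A.4 in that case.

### A.5. Large frequencies when $\lambda<1$

Put $b=n^{-1/(2H)+\gamma}$. Call $X_i$ *near* if $|X_i|\le b$ and *far* otherwise. Let $\mathcal F$ be generated by the indices and values of the near observations. Given $\mathcal F$, the $N$ far observations are i.i.d., and $N\ge n/2$ w.o.p.

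For a large integer $p$, let $u(x)\in\mathbb R^{4p}$ have the bounded coordinates
$$|x/b|^{\lambda-j}(\operatorname{sign}x)^k(\log|x/b|)^l\,\mathbf 1\{|x|>b\},\qquad1\le j\le p,\quad k,l\in\{0,1\}.$$
With an independent standard Gaussian vector $U$, put
$$Y=(nb)^{-1/2}\sum_iu(X_i)+n^{-M}U.$$

**Lemma A.8.** *For $p$ and $M$ large, there is a vector $D$, measurable with respect to $\mathcal F$ and $Y$, such that $|W(\hat\mu)-W(0)-D|\le n^{-30}$ with probability $1-O(n^{-10})$.*

*Proof.* By Lemma A.2, $|\hat\mu|\le bn^{-\gamma/2}$ w.o.p. For $t$ in this range, expand each far term $v(X_i-t)-v(X_i)$ to order $p$ in $t$. The remainder is $O(n^{-\gamma p/2})$. The Taylor polynomial is a linear function of $u(X_i)$ with bounded coefficients. Hence there is a process $D(t)$, determined by $\mathcal F$ and $Y$, that is uniformly within $n^{-30}$ of $W(t)-W(0)$ w.o.p.

The third coordinate of $W(t)-W(0)$ is $\lambda\{L(t)-L(0)\}/\sqrt n$. Let $t^*$ minimize the third coordinate of $D(t)$ among the observations in the range, with $t^*=0$ if there are none. These observations are all near. By Lemma A.1, $t^*=\hat\mu$ with probability $1-O(n^{-10})$. Take $D=D(t^*)$. ∎

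Consequently,
$$\mathbb Ee^{i\xi\cdot W(\hat\mu)}=\mathbb E\big[e^{i\xi\cdot W(0)}e^{i\xi\cdot D}\big]+O(n^{-10}),\qquad|\xi|\le n^2.\tag{11}$$
Consider the complex measure $\nu_\xi(dy)=\mathbb E[e^{i\xi\cdot W(0)};\,Y\in dy\mid\mathcal F]$. Up to a factor of modulus one that does not depend on $\eta$, its Fourier transform is $\varphi(\xi,\eta)^Ne^{-|\eta|^2n^{-2M}/2}$, where now
$$\varphi(\xi,\eta)=\mathbb E\big[e^{i\xi\cdot v(X)/\sqrt n+i\eta\cdot u(X)/\sqrt{nb}}\ \big|\ |X|>b\big].$$

Apply Lemma A.3 on $\mathcal J=[-2,-1]\cup[1,2]$ and, after rescaling, on $b\mathcal J$. The derivatives of the coordinates of $v$ and of the functions $|x|^{\lambda-j}(\operatorname{sign}x)^k\log^l|x|$ are jointly linearly independent. The span of each of these two families is invariant under dilations. We obtain, for all $(\xi,\eta)$,
$$|\varphi(\xi,\eta)|\le1-c\min(1,|\xi|^2/n),\qquad|\varphi(\xi,\eta)|\le1-c\min(b,|\eta|^2/n).\tag{12}$$

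For $|\xi|\ge n^\gamma$, the first bound shows that the density of $\nu_\xi$ is at most a power of $n$ times $e^{-cn^{2\gamma}}$. Since $|Y|\le n$ w.o.p., (11) gives
$$\mathbb Ee^{i\xi\cdot W(\hat\mu)}=O(n^{-10}),\qquad n^\gamma\le|\xi|\le n^2.$$
For $\lambda<1$, it therefore remains to prove (4) on $|\xi|\le n^\gamma$ with a uniform error $O(\varepsilon^2n^{C\gamma})$.

### A.6. Proof of Proposition A.4 for $1/2<\lambda<1$

We compare $\hat\mu$ with $\tilde\mu$. Since $\int(\rho-\rho_*)=0$ and $g$ is $\lambda$-Hölder, the variable $(\rho-\rho_*)(X-t)$ has mean $O(h^{2\lambda+1})$. By (3) and (6),
$$\sup_{|t|\le w}|L(t)-L_*(t)|\prec nh^{2\lambda+1}+\sqrt n\,h^{\lambda+1/2}\lesssim\varepsilon^2 .$$
By Lemma A.2, we may take $\hat\mu$ to minimize $L$ over $[-w,w]$. The last display and the strong convexity (8) give
$$\mathcal M:=\min_{[-w,w]}L-\min_{[-w,w]}L_*\prec\varepsilon^2,\qquad\hat\mu-\tilde\mu\prec h.$$
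Lemma A.2(i) now gives
$$W(\hat\mu)-W(\tilde\mu)=-a\sqrt n(\hat\mu-\tilde\mu)e_1+O_\prec(n^\gamma h),\qquad W(\tilde\mu)=W(0)-a\sqrt n\,\tilde\mu e_1+O_\prec(n^{-1/2}).$$
Put $f=\exp\{i\xi\cdot(W(0)-a\sqrt n\,\tilde\mu e_1)\}$. For $|\xi|\le n^\gamma$ it follows that
$$
\mathbb Ee^{i\xi\cdot W(\hat\mu)}-\mathbb Ee^{i\xi\cdot W(\tilde\mu)}=-ia\xi_1\,\mathbb E\big[f\sqrt n(\hat\mu-\tilde\mu)\big]+O(\varepsilon^2n^{C\gamma}).\tag{13}
$$
A direct bound on the last expectation is only of order $\varepsilon$. We gain another factor $\varepsilon$ by integrating by parts.

Fix a smooth function $\vartheta$, supported in $(1,2)$, with $\mathbb E[\vartheta(X)\rho''(X)]=-1$. As a function of $X_i\in[1,2]$, $\mathcal M$ is Lipschitz. By the envelope theorem, its derivative is almost everywhere
$$\partial_i\mathcal M=\rho'(X_i-\hat\mu)-\rho'(X_i-\tilde\mu)=-(\hat\mu-\tilde\mu)\{\rho''(X_i)+O(w)\}.$$
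Hence
$$n^{-1/2}\sum_i\vartheta(X_i)\,\partial_i\mathcal M=\sqrt n(\hat\mu-\tilde\mu)+O_\prec(n^\gamma h).\tag{14}$$

Let $\mathcal E_i$ be the event that $\sum_{j\ne i}q'(X_j-t)\ge nI/2$ for all $|t|\le w$. It holds w.o.p. and does not involve $X_i$. On $\mathcal E_i$, strong convexity makes $\tilde\mu$ Lipschitz in $X_i\in[1,2]$ with constant $O(1/n)$. Thus $|\partial_if|\lesssim|\xi|/\sqrt n$ there. Integration by parts in $X_i$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_i}f\,\vartheta(X_i)\,\partial_i\mathcal M\big]=-\mathbb E\Big[\mathbf 1_{\mathcal E_i}\mathcal M\Big\{\vartheta(X_i)\,\partial_if+f\,\frac{(\vartheta g)'}g(X_i)\Big\}\Big].$$

Sum over $i$ and divide by $\sqrt n$. The first terms in braces add up to $O(|\xi|)$. The second terms add up to $O_\prec(1)$, because $(\vartheta g)'/g$ is bounded and centred. Since $\mathcal M\prec\varepsilon^2$, (14) shows that (13) is $O(\varepsilon^2n^{C\gamma})$. Lemma A.7 and Section A.5 complete the proof. ∎

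### A.7. Proof of Proposition A.4 for $0<\lambda<1/2$

We use the notation of Section A.5, so that $\varepsilon=\sqrt n\,b$. By Lemma A.2, $W(\hat\mu)-W(0)\prec n^{-r/2}$. We may therefore truncate $D$ in Lemma A.8 so that $|D|\le\varepsilon$. Put $G=e^{i\xi\cdot D}-1$, which satisfies $|G|\le|\xi|\varepsilon$. We show that $G$ is nearly uncorrelated with $e^{i\xi\cdot W(0)}$.

Direct integration gives
$$\mathbb E\big[(1+|v(X)|)\,|u(X)|\big]\lesssim b^{1-\lambda}\log n,\qquad\mathbb E|u(X)|^2\lesssim b,$$
where the second bound uses $\lambda<1/2$. From $|\operatorname{Cov}(e^{iA},e^{iB})|\le\mathbb E|AB|+\mathbb E|A|\,\mathbb E|B|$ we get
$$N|\varphi(\xi,\eta)-\varphi(\xi,0)\varphi(0,\eta)|\lesssim|\xi||\eta|\,b^{1/2-\lambda}\log n\lesssim|\xi||\eta|\,\varepsilon .$$
The second bound in (12) then gives, for $N\ge n/2$,
$$|\varphi(\xi,\eta)^N-\varphi(\xi,0)^N\varphi(0,\eta)^N|\lesssim|\xi||\eta|\,\varepsilon\,e^{-c\min(nb,|\eta|^2)} .$$

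Multiply by $e^{-|\eta|^2n^{-2M}/2}$ and integrate in $\eta$. Since $nb$ is a positive power of $n$, the measure $\nu_\xi-\nu_\xi(\mathbb R^{4p})\nu_0$ has density $O(|\xi|\varepsilon)$. Given $\mathcal F$, Bernstein's inequality places $Y$ w.o.p. within $n^{\gamma/(4p)}$ of its conditional mean. That ball has volume $O(n^\gamma)$. Hence
$$\big|\mathbb E[e^{i\xi\cdot W(0)}G\mid\mathcal F]-\mathbb E[e^{i\xi\cdot W(0)}\mid\mathcal F]\,\mathbb E[G\mid\mathcal F]\big|\lesssim|\xi|^2\varepsilon^2n^\gamma+n^{-10}.$$

Resampling one observation changes $\mathbb E[e^{i\xi\cdot W(0)}\mid\mathcal F]$ only with probability $O(b)$, and then by $O(|\xi|/\sqrt n)$. By the Efron–Stein inequality, its variance is $O(b|\xi|^2)=O(\varepsilon^2|\xi|^2)$. With (11), we obtain for $|\xi|\le n^\gamma$
$$\mathbb Ee^{i\xi\cdot W(\hat\mu)}=\mathbb Ee^{i\xi\cdot W(0)}\,(1+i\xi\cdot\mathbb ED)+O(\varepsilon^2n^{C\gamma}).$$

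Here $\Sigma=\operatorname{Cov}v(X)$. The cumulant expansion for an i.i.d. sum gives
$$\mathbb Ee^{i\xi\cdot W(0)}=e^{-\xi^\top\Sigma\xi/2}\{1+n^{-1/2}P(i\xi)\}+O(1/n)$$
with a fixed cubic form $P$. Since $|\mathbb ED|\le\varepsilon$ and $n^{-1/2}\le\varepsilon$, (4) follows. ∎

### A.8. Proof of Proposition A.5

Here $a=g(0)=1$ and $\rho'(x)=|x|^{-1/2}\operatorname{sign}x$. Put
$$\ell=\log n,\qquad h=(n\ell)^{-1/2},\qquad b=n^{-1/4},\qquad w=n^{-1/2+1/200}.$$
For $d\in\{h,b\}$ let $Q_d=n^{-1/2}\sum_i\rho'(X_i)\mathbf 1\{|X_i|>d\}$. Then
$$\operatorname{Var}Q_h\sim\ell,\qquad\operatorname{Cov}(Q_h,Q_b)=\operatorname{Var}Q_b\sim\ell/2,\tag{15}$$
and both variables $Q_d/\sqrt\ell$ are bounded in $L^4$. By Lemma A.2, we may take $\hat\mu$ to minimize $L$ over $[-w,w]$, and
$$W(\hat\mu)=W(0)-\sqrt n\,\hat\mu e_1+O_\prec(n^{-1/2}).\tag{16}$$

*Step 1: $\hat\mu/h-Q_h/\sqrt\ell\to0$ in $L^2$.* Let $\Xi(x)=L(xh)-L(0)$ for $|x|\le w/h$, and put $\Xi^\circ=\Xi-\mathbb E\Xi$. By Lemma A.2(ii), $\mathbb E\Xi(x)\ge cx^2$, and $\mathbb E\Xi(x)\to x^2/2$ locally uniformly. For $d=|x-x'|$, Rosenthal's inequality gives
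$$\mathbb E|\Xi^\circ(x)-\Xi^\circ(x')|^4\lesssim\{n(dh)^2\log(1/(dh))\}^2+n(dh)^3\lesssim d^4+d^3 .$$

Dyadic chaining shows that $\Xi^\circ$ is tight on compact intervals, and that $\|\sup_{|x|\le R}|\Xi^\circ(x)|\|_4\lesssim R$ for $R\ge1$. Since $\Xi(\hat\mu/h)\le0$, we get $\mathbb P(R<|\hat\mu|/h\le2R)\lesssim R^{-4}$. So $\hat\mu/h$ is bounded in $L^3$.

For fixed $x$, rescaling by $h$ gives
$$\operatorname{Var}\{\Xi(x)+xQ_h/\sqrt\ell\}\le nh^2\int\{\rho(y-x)-\rho(y)+x\rho'(y)\mathbf 1_{|y|>1}\}^2dy=O(1/\ell).$$
Thus $\Xi(x)-(x^2/2-xQ_h/\sqrt\ell)\to0$ locally uniformly in probability. The difference of the minimizers tends to zero in probability, and hence in $L^2$ by the moment bounds.

*Step 2: a Gaussian coupling.* Define near and far observations and $\mathcal F$ as in Section A.5, with the present $b$. Let $X_i'=X_i$ if $X_i$ is far. Otherwise let $X_i'$ be a fresh draw from the law of $X$ given $|X|>b$. The $X_i'$ are i.i.d. and independent of $\mathcal F$. By Rosenthal's inequality, the centred and normalized sum of the vectors $(v,\rho')(X_i')$ differs from $(W(0),Q_b)$ by $O_\prec(\sqrt b)$.

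We use Yurinskii's coupling (Pollard, 2002, Chapter 10). In fixed dimension, it couples a sum of independent centred vectors, whose third absolute moments add up to $\beta$, to a Gaussian vector with the same covariance. The distance exceeds $3\delta$ with probability $O(B(1+|\log B|))$, where $B=\beta\delta^{-3}$.

Here $\beta\lesssim(nb)^{-1/2}=n^{-3/8}$, and we take $\delta=n^{-1/16}$. We obtain a centred Gaussian vector $(G,G_0)\in\mathbb R^3\times\mathbb R$, independent of $\mathcal F$, with
$$\mathbb P\big(|(W(0),Q_b)-(G,G_0)|>4\delta\big)=O(n^{-1/8}).\tag{17}$$
Its covariances are $\operatorname{Cov}G=\Sigma+O(b)$, $\operatorname{Cov}(G,G_0)=e_1$ and $\operatorname{Var}G_0=:I_b\sim\ell/2$.

*Step 3: $\hat\mu$ is nearly a function of $\mathcal F$ and $G_0$.* Define the $\mathcal F$-measurable process
$$A(t)=\sum_{\text{near}}\{\rho(X_i-t)-\rho(X_i)\}+n\,\mathbb E[\rho(X-t)-\rho(X);\,|X|>b].$$
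Write $L(t)-L(0)=A(t)-\sqrt n\,tQ_b+R(t)$. Then $-R'(t)$ is the centred sum of the variables $\{\rho'(X_i-t)-\rho'(X_i)\}\mathbf 1\{|X_i|>b\}$. By (3), $\sup_{|t|\le w}|R'(t)|\prec\sqrt n\,w/b$.

Let $F(z)$ be the smallest minimizer of $A(t)-\sqrt n\,tz$ on $[-w,w]$. It is nondecreasing in $z$, and the minimizer is unique for all but countably many $z$. Adding a strictly increasing function cannot move a minimizer to the right. So, with probability $1-O(n^{-1/8})$,
$$F(G_0-5\delta)\le\hat\mu\le F(G_0+5\delta).$$

The variable $G_0$ has a bounded density and is independent of $F$, and $|F|\le w$. Hence $\mathbb E\{F(G_0+5\delta)-F(G_0-5\delta)\}\lesssim\delta w$, and so $\mathbb E|\hat\mu-F(G_0)|\lesssim\delta w$. Since $|\hat\mu-F(G_0)|\le2w$,
$$\mathbb E\big|\sqrt n\{\hat\mu-F(G_0)\}\big|^3\lesssim\delta(\sqrt n\,w)^3\le n^{-1/25}.\tag{18}$$

*Step 4: the law of $W'$.* Put $W'=G-\sqrt nF(G_0)e_1$. By (16)–(18), it is as close to $W(\hat\mu)$ as required. Write
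$$W'=G^\circ+D_0e_1,\qquad G^\circ=G-\frac{G_0}{I_b}e_1,\qquad D_0=\frac{G_0}{I_b}-\sqrt nF(G_0).$$
The Gaussian vector $G^\circ$ is independent of $(G_0,\mathcal F)$, and hence of $D_0$. Its covariance is $\Sigma-e_1e_1^\top/I_b+O(b)$.

The pairs $(A(\cdot),G_0)$ and $(A(-\,\cdot),-G_0)$ have the same law, so $\mathbb ED_0=0$. By Step 1, (17) and (18), $\sqrt\ell D_0$ is bounded in $L^3$, and
$$\sqrt\ell D_0-(2Q_b-Q_h)/\sqrt\ell\to0\quad\text{in }L^2.$$
Then (15) gives $\mathbb ED_0^2\sim1/\ell$. By Taylor's formula in $L^1$, the density of $W'$ is
$$\phi_\Sigma+\tfrac12\big(\mathbb ED_0^2-1/I_b\big)\,\partial_1^2\phi_\Sigma+O(\ell^{-3/2})=\phi_\Sigma-\frac1{2\ell}\,\partial_1^2\phi_\Sigma+o(1/\ell).$$
The $\mathcal N_3(0,\Sigma-e_1e_1^\top/\ell)$ density has the same expansion. ∎

### A.9. Proof of Theorem 3.4

Only $\lambda<1$ needs proof. By Lemma A.2, $W(\hat\mu)=W(0)-a\sqrt n\,\hat\mu e_1+o_{\mathbb P}(1)$.

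If $\lambda\le1/2$, then $\sqrt n\,\hat\mu=o_{\mathbb P}(1)$, by Lemma A.2(iii) or by Step 1 of Section A.8. If $\lambda>1/2$, then Section A.6, (8) and $\|q(X)-\rho'(X)\|_2\to0$ give
$$\sqrt n\,\hat\mu=Q(0)/I+o_{\mathbb P}(1)=\frac1{I\sqrt n}\sum_i\rho'(X_i)+o_{\mathbb P}(1).$$
By (2), $Z_n$ is therefore, up to $o_{\mathbb P}(1)$, the centred and normalized sum of the vectors
$$\Big(\frac{v_1-(a/I)\rho'}{\sqrt{V_S}},\ \frac{\tilde v}{\sqrt{V_K}}\Big)(X_i).\tag{19}$$

For every $\lambda>0$, the APD log-density is smooth in $(\theta_1,\theta_2)$, with derivatives locally bounded by a polynomial in $|x|$. Its score at $(1/2,\lambda)$ is $\big(-2v_1,\,-(v_2-E_K)/\lambda\big)$. Put $\dot s=-2\delta_1v_1-\delta_2(v_2-E_K)/\lambda$. By Taylor's formula, the log-likelihood ratio of $H_{1,n}$ to $H_0$ is
$$n^{-1/2}\sum_i\dot s(X_i)-\tfrac12\mathbb E\dot s(X)^2+o_{\mathbb P}(1).$$
By parity and $\operatorname{Cov}(\tilde v,v_3)=0$, the covariance of (19) with $\dot s(X_i)$ is $\big(-2\delta_1\sqrt{V_S},\,-\delta_2\sqrt{V_K}/\lambda\big)$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) shifts the null limit by this vector. ∎
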